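\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\A{\mathcal{A}}
\def\P{\mathcal{P}}
\def\W{\mathcal{W}}
\def\V{\mathcal{V}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\e{\mathbf{e}}
\def\eps{\varepsilon}
\def\res{\operatorname{res}}
\def\tr{\operatorname{tr}}
\def\vect{\operatorname{vec}}
\def\ld{\lambda_{\rm det}}
\def\lr{\lambda_{\rm ran}}

\begin{document}
\title{\bf A randomly alternating splitting method that beats the optimal
deterministic worst-case convergence factor for a class of block linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.3cm}

\noindent\hrulefill\\
{\bf Abstract.} We study block systems $\sum_{j=1}^k(G_j\otimes A_j)x=b$, where the
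$G_j$ are anticommuting symmetric involutions and the $A_j$ are symmetric positive
semidefinite with a definite sum. Time-harmonic optimal control with variable
conductivity gives the case $k=3$. Cost is measured by the number of exact inner
solves that involve at most $r<k$ real linear combinations of the $A_j$. We prove that
the best factor by which a deterministic method can reduce the squared residual per
solve, in the worst case over all such $A_j$ of all orders, is
$(k-r)/(k-r+2+2\sqrt{k-r+1})$. One fixed inner matrix attains it. We then give a
splitting iteration that alternates at random and has the mean square factor
$(k-r)/(k-r+2+2\sqrt{k})$, which is smaller whenever $2\le r<k$. For the control
system with complex inner solves the two factors are $0.1715\ldots$, which is also the
factor of the PRESB preconditioner, and $0.1547\ldots$. The latter needs two
right-hand sides per solve. A version with one right-hand side per solve, as in PRESB,
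has a factor below $0.17$.\\[-2mm]

\noindent\hrulefill

\section{Introduction}\label{Sec1}

Consider the time-harmonic control problem
\[
\min_{y,u}\ \frac12\int_\Omega|y-y_d|^2+\frac\nu2\int_\Omega|u|^2
\quad\text{s.t.}\quad i\omega c\,y-\Delta y=u\ \text{ in }\Omega,\qquad
y=0\ \text{ on }\partial\Omega,
\]
where $\nu,\omega>0$ and $c\ge0$ is a variable heat capacity or conductivity. Let $M$,
$K$ and $N$ be the mass matrix, the stiffness matrix and the $c$-weighted mass matrix
of a finite element space. Once the control is eliminated, the state and the scaled
multiplier satisfy
\begin{equation}\label{Control}
\begin{pmatrix} M&\sqrt\nu(K-i\omega N)\\ \sqrt\nu(K+i\omega N)&-M\end{pmatrix}x=b .
\end{equation}
Eddy current control leads to systems of the same form \cite{AL,KL}. In terms of the
Pauli matrices
\[
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\sigma_2=\begin{pmatrix}0&-i\\i&0\end{pmatrix},\qquad
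\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
\]
the matrix in \eqref{Control} is $\sum_j\sigma_j\otimes A_j$ with $A_1=\sqrt\nu K$,
$A_2=\sqrt\nu\,\omega N$ and $A_3=M$. Its real form is therefore the case $k=3$, $d=4$
of
\begin{equation}\label{Main}
\A x\equiv\sum_{j=1}^k(G_j\otimes A_j)x=b,\qquad G_jG_l+G_lG_j=2\delta_{jl}I .
\end{equation}
Throughout, the $G_j\in\R^{d\times d}$ are symmetric, the $A_j\in\R^{m\times m}$ are
symmetric positive semidefinite, $S=\sum_jA_j$ is positive definite and $b\ne0$. The
$A_j$ need not commute. The quality of an approximate solution $\tilde x$ is measured
by the \emph{squared} relative residual
\[
\res(\tilde x)=\|b-\A\tilde x\|_{S^{-1}}^2\big/\|b\|_{S^{-1}}^2 ,
\]
and all convergence factors refer to this quantity.

Block diagonal preconditioners built from $S$ were analyzed by Krendl et al.\
\cite{KSZ} and by Kolmbauer and Langer \cite{KL}. If $N=M$, two of the three terms
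merge, and \eqref{Control} is a system \eqref{Main} with $k=2$. Salkuyeh \cite{Salk}
wrote this case with the matrix $\mathcal M+\mathcal{GK}$, where $\mathcal G^2=-I$,
and obtained the unconditionally convergent ASSS iteration. It alternates between
solves with $\alpha I+\mathcal M$ and $\alpha I+\mathcal K$. For general $N$, the best
guarantee known to us is that of the PRESB preconditioner of Axelsson and
Luk\'a\v{s} \cite{AL}. One application costs two complex solves, with the matrices
$M+\sqrt\nu(K\pm i\omega N)$, and the preconditioned eigenvalues lie in $[\frac12,1]$.
With Chebyshev acceleration, this interval gives the asymptotic factor
$3-2\sqrt2=0.1715\ldots$ per solve.

The identity $\mathcal G^2=-I$ of \cite{Salk} is a consequence of anticommutation. It
turns \emph{any} two-term system \eqref{Main} into a complex symmetric one. So a
three-term system has three natural inner matrices, one for each way of lumping two
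terms together, and PRESB uses only one of them. We ask whether anything is gained by
alternating among such matrices.

To make the question precise, we let a method know $b$ and the $G_j$, and access the
$A_j$ through two operations.
\begin{itemize}
\item A \emph{product} submits a vector $f\in\R^m$ and returns $A_1f,\dots,A_kf$.
\item A \emph{solve of rank $r$} chooses $p\ge1$ and $T_0,\dots,T_k\in\R^{p\times p}$
with $\dim\operatorname{span}\{T_1,\dots,T_k\}\le r$. It submits $p$ vectors, stacked
as $f\in\R^{pm}$, and returns
\[
\Big(T_0\otimes I+\sum_{j=1}^kT_j\otimes A_j\Big)^{\dagger}f ,
\]
where $\dagger$ denotes the Moore--Penrose inverse.
\end{itemize}
A solve with $w_0I+\sum_jw_jA_j$, for any number of right-hand sides, has rank $1$ if
the $w_j$ are real, as in ASSS. It has rank $2$ if they are complex, as in PRESB. One
solve of rank $k$ gives the exact solution, so we assume $1\le r<k$ and put
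\begin{equation}\label{Factors}
\ld=\frac{k-r}{k-r+2+2\sqrt{k-r+1}},\qquad \lr=\frac{k-r}{k-r+2+2\sqrt{k}} .
\end{equation}

The answer is that deterministic alternation gains nothing in the worst case, whereas
random alternation gains as soon as $r\ge2$. No deterministic method, however it adapts
its inner matrices, has a factor below $\ld$ uniformly over all $A_j$ and $m$
(Theorem~\ref{ThmLow}). The Randomly Alternating Lumped Splitting (RALS) iteration
introduced here has the factor $\ld$ when its inner matrix is frozen, and the mean
square factor $\lr$ when it is not (Theorem~\ref{ThmUp}). For \eqref{Control}, the
factor of PRESB is thus optimal among deterministic methods with complex solves. A
randomized method improves on it even with one right-hand side per solve
(Theorem~\ref{ThmOne}).

Several ingredients are borrowed. The RALS update is of Peaceman--Rachford type
\cite{PR}, close to the reference medium scheme of Eyre and Milton \cite{EM}. Keeping
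one iterate for each term and selecting terms at random is familiar from Point-SAGA
\cite{Def}. The lower bound uses a resisting oracle in the manner of Chou \cite{Chou}
and Nemirovsky \cite{Nem}. Its matrices are block tridiagonal, with couplings that
vanish at the chosen weights, as the subdiagonal of a rational Krylov pencil does at
the poles \cite{Ruhe}. Randomization is known to help in other models: for finite sums
with proximal oracles \cite{WS}, for small backward error from products alone
\cite{DMMM}, and in comparison with fixed-step gradient methods \cite{GSW}. On the
other hand, it does not improve the order of the number of products needed for a small
residual under a condition number bound \cite{DEM}. None of these results covers inner
solves that combine several terms.

We write $G$ for $G\otimes I$ and $A_j$ for $I\otimes A_j$, so that these matrices
commute. For a semidefinite $B$ we put $\|y\|_B^2=y^*By$, and
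$\|\cdot\|_j=\|\cdot\|_{A_j}$. The Euclidean norm is $|\cdot|$. In $\R^k$, the unit
vectors are $\e_j$, the indicator vector of a set $J$ is $\one_J$, and $\one$ is the
vector of ones. For $v\in\R^k$ let $G(v)=\sum_jv_jG_j$. Then
\begin{equation}\label{Cliff}
G(u)G(v)+G(v)G(u)=2(u\cdot v)I,\qquad G(v)^2=|v|^2I .
\end{equation}
Finally $h=k-r+1\ge2$, so that $\ld=(\sqrt h-1)/(\sqrt h+1)$.

Section~\ref{Sec2} derives the RALS iteration and proves its convergence.
Section~\ref{Sec3} treats the version with one right-hand side, and Section~\ref{Sec4}
the lower bound. The factors are compared in Section~\ref{Sec5}, and Section~\ref{Sec6}
closes with the questions that remain.

\section{The RALS iteration method}\label{Sec2}

We begin with stability estimates of the kind used in \cite{KL,KSZ}.

\begin{lemma}\label{LemBasic}
{\rm(a)} $\|\sum_jA_jy_j\|_{S^{-1}}^2\le\sum_j\|y_j\|_j^2$ for all $y_1,\dots,y_k$.

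\noindent{\rm(b)} Let $\P=\sum_jG(v^j)A_j$ with $v^j\in\R^k$. Then, for all
$g\in\R^k$ and all $y$,
\begin{equation}\label{Energy}
\langle G(g)y,\P y\rangle=\sum_j(g\cdot v^j)\|y\|_j^2 .
\end{equation}
If $\one\cdot v^j\ge1$ for all $j$, then $\P$ is nonsingular and
$\|y\|_S^2\le k\|\P y\|_{S^{-1}}^2$.

\noindent{\rm(c)} $k^{-1}\|y\|_S^2\le\|\A y\|_{S^{-1}}^2\le\|y\|_S^2$ for all $y$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
$\langle y,\sum_jA_jy_j\rangle\le\|y\|_S(\sum_j\|y_j\|_j^2)^{1/2}$, which gives (a).
The symmetric part of $G(g)G(v^j)$ is $(g\cdot v^j)I$, and \eqref{Energy} follows. With
$g=\one$ we get
$\|y\|_S^2\le\langle G(\one)y,\P y\rangle\le\sqrt k\,\|y\|_S\|\P y\|_{S^{-1}}$.
Part (c) is (b) with $v^j=\e_j$, together with (a) for $y_j=G_jy$.
\end{proof}

Fix $\beta\in[0,1]$. For a set $J\subset\{1,\dots,k\}$ with $h$ elements, define
\[
g=\one_J+\beta\one_{J^c},\qquad \tau=\sqrt{1+\Big(1-\frac1h\Big)|g|^2},\qquad
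v=\frac1h\one_J+\frac{\tau-1}{|g|^2}\,g .
\]
The number $\tau>1$ does not depend on $J$. Lumping the terms with indices in $J$ gives
the splitting
\begin{equation}\label{Split}
\A=\P_J+\sum_{j\in J}G(\e_j-v)A_j,\qquad
\P_J=G(v)\sum_{j\in J}A_j+\sum_{j\notin J}G_jA_j .
\end{equation}
Since $J^c$ has $r-1$ elements, a solve with $\P_J$ has rank $r$. Since
$\one\cdot v\ge1$, the matrix $\P_J$ is nonsingular.

We have $g\cdot v=\tau$. For $j\in J$, the vector $\e_j-\one_J/h$ is orthogonal to $g$
and has squared length $1-1/h$. Hence
\begin{equation}\label{Geom}
|g|^2|\e_j-v|^2=(\tau^2-1)+(\tau-1)^2=2\tau(\tau-1),\qquad
|\e_j-v|^2=\Big(1-\frac1h\Big)\frac{2\tau}{\tau+1}\le2 .
\end{equation}
Put $W_j=G(g)G(\e_j-v)/(2\tau)$ for $j\in J$. From \eqref{Cliff}, \eqref{Geom} and
$g\cdot(\e_j-v)=1-\tau$ we obtain
\begin{equation}\label{Wj}
W_j^TW_j=\frac{\tau-1}{2\tau}I,\qquad W_j+W_j^T=\frac{1-\tau}{\tau}I,\qquad
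(I+W_j)^T(I+W_j)=\frac{\tau+1}{2\tau}I .
\end{equation}
Lastly, let
\[
\Delta=\tau+1+\frac{2\beta(r-1)}h,\qquad \vartheta=\frac{2\beta(r-1)}{\Delta}.
\]
As $\Delta\ge2\beta$ and $\Delta\ge2\beta(r-1)/h$, we have
$\vartheta\le\min\{r-1,h\}$. The method keeps one approximation $z_j$ of $x$ for each
term. In every sweep, $v$ and the $W_j$ belong to the current set $J$.

\medskip
\noindent{\bf Algorithm 1. The RALS iteration for $\A x=b$.}
\begin{enumerate}\itemsep0pt
\item Set $z_1=\dots=z_k=0$ and $J=\{1,\dots,h\}$.
\item For $n=1,2,\dots$, Do
\item \qquad Solve $\P_Jx^{(n)}=b-\sum_{j\in J}G(\e_j-v)A_jz_j$.
\item \qquad Set $z_j:=(I+W_j)^{-1}(x^{(n)}+W_jz_j)$ for $j\in J$, and $z_j:=x^{(n)}$
for $j\notin J$.
\item \qquad Draw $s\in\{\lfloor\vartheta\rfloor,\lceil\vartheta\rceil\}$ with mean
$\vartheta$.
\item \qquad Exchange $s$ uniformly chosen elements of $J$ with $s$ uniformly chosen
elements of $J^c$.
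\item EndDo
\end{enumerate}
Each sweep uses fresh random numbers. For $\beta=0$ the set $J$ never changes, and the
method is deterministic.

\begin{theorem}\label{ThmUp}
Let $1\le r<k$. For every system \eqref{Main} and every $n\ge1$, Algorithm 1 satisfies
\[
\E\,\res(x^{(n)})\le2k^2\lambda^{n-1},\qquad \lambda=\frac{\tau-1}{\Delta}.
\]
If $\beta=0$, then $\lambda=\ld$. If $\beta=\beta^*:=h/(h+\sqrt k)$, then
$\lambda=\lr$.
\end{theorem}

\begin{proof}
Consider sweep $n$. Let $\delta=x^{(n)}-x$, and let $\eps_j$ and $\eps_j'$ be the
values of $z_j-x$ before and after Step 4. Put $\Phi_n=\sum_{j\in J}\|\eps_j\|_j^2$. By
\eqref{Split},
\begin{equation}\label{Err}
\P_J\delta+\sum_{j\in J}G(\e_j-v)A_j\eps_j=0 .
\end{equation}
Taking the inner product with $G(g)\delta$ and using \eqref{Energy} gives
\[
\tau\sum_{j\in J}\big(\|\delta+W_j\eps_j\|_j^2-\|W_j\eps_j\|_j^2\big)
+\beta\sum_{j\notin J}\|\delta\|_j^2=0 .
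\]
Here $\delta+W_j\eps_j=(I+W_j)\eps_j'$ for $j\in J$, and $\delta=\eps_j'$ for
$j\notin J$. By \eqref{Wj},
\begin{equation}\label{Key}
(\tau+1)\sum_{j\in J}\|\eps_j'\|_j^2+2\beta\sum_{j\notin J}\|\eps_j'\|_j^2
=(\tau-1)\Phi_n .
\end{equation}
An index in $J$ belongs to the next set with probability
$1-\vartheta/h=(\tau+1)/\Delta$. An index outside $J$, if there is one, does so with
probability $\vartheta/(r-1)=2\beta/\Delta$. The vectors $\eps_j'$ are fixed before the
draw. Therefore the conditional expectation of $\Phi_{n+1}$ is the left side of
\eqref{Key} divided by $\Delta$, and $\E\Phi_n=\lambda^{n-1}\Phi_1$.

Lemma~\ref{LemBasic}, \eqref{Err} and \eqref{Geom} yield
\[
\|b-\A x^{(n)}\|_{S^{-1}}^2\le\|\delta\|_S^2\le k\|\P_J\delta\|_{S^{-1}}^2\le2k\Phi_n,
\qquad \Phi_1\le\|x\|_S^2\le k\|b\|_{S^{-1}}^2 ,
\]
which proves the bound. For $\beta=0$ we have $\tau=\sqrt h$ and $\lambda=\ld$. For
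$\beta=\beta^*$, using $r-1=k-h$,
\[
|g|^2=\frac{h(k+2h\sqrt k+hk)}{(h+\sqrt k)^2},\qquad
\tau=\frac{h(\sqrt k+1)}{h+\sqrt k},\qquad
\Delta=\frac{\sqrt k\,(h+1+2\sqrt k)}{h+\sqrt k}.
\]
Thus $\tau-1=(h-1)\sqrt k/(h+\sqrt k)$ and $\lambda=(h-1)/(h+1+2\sqrt k)=\lr$.
\end{proof}

\begin{remark}
Identity \eqref{Key} shows where the gain comes from. A small $\beta>0$ gives control
of order $\beta$ over the errors outside $J$, while it changes $\tau$ only by
$O(\beta^2)$. The next sweep can use only $h$ of the $k$ vectors $z_j$, and their errors
are unknown. A random choice turns the weighted sum in \eqref{Key} into an expectation.
\end{remark}

\begin{remark}\label{RemImpl}
Let $k=3$, $r=2$, $d=4$ and $J^c=\{l\}$. One checks that $|v|=1$, so
$G_lG(v)=v_lI+(1-v_l^2)^{1/2}\mathcal G$ with $\mathcal G^T=-\mathcal G$ and
$\mathcal G^2=-I$, as in \cite{Salk}. After multiplication by $G_l$, Step 3 consists of
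two systems of order $m$ with the same complex symmetric matrix
\[
A_l+w\sum_{j\in J}A_j,\qquad w=v_l+i(1-v_l^2)^{1/2}.
\]
For $\beta=0$ and $l=2$ this is $i$ times a PRESB inner matrix. For
$\beta^*=4-2\sqrt3$ we get $w\approx0.109+0.994i$, and $l$ changes with probability
$\vartheta\approx0.357$ in each sweep. Only three matrices occur, and no spectral
information is required.
\end{remark}

\section{A version with one right-hand side per solve}\label{Sec3}

A sweep in Remark~\ref{RemImpl} has two complex right-hand sides, while a PRESB solve
has one. We now show that randomization also wins when every right-hand side is
counted. In this section $\A=\sum_{j=1}^3\sigma_j\otimes A_j$ and
$x\in\C^2\otimes\C^m$. A \emph{simple solve} is the solution of one nonsingular system
$(\sum_jw_jA_j)s=f$ with $w_j\in\C$ and $f\in\C^m$. For a row $u\in\C^{1\times2}$ we
write $ux=(u\otimes I)x\in\C^m$.

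A \emph{weight} is a triple $\mu=(\mu_1,\mu_2,\mu_3)$ of Hermitian positive
semidefinite $2\times2$ matrices. For approximations $z=(z_1,z_2,z_3)$ of $x$, put
\[
\Phi(\mu,z)=\sum_{j=1}^3(z_j-x)^*(\mu_j\otimes A_j)(z_j-x).
\]
This is linear and nondecreasing in $\mu$. Let $\sigma(\xi)=\sum_j\xi_j\sigma_j$, and
recall that $\sigma(\xi)\sigma(\eta)=(\xi\cdot\eta)I+i\sigma(\xi\times\eta)$.

\begin{lemma}\label{LemStep}
Let $\xi,\eta\in\R^3$ satisfy $|\xi|=|\eta|>0$, $\xi\cdot\eta=0$ and $\xi_j\ge0$ for
all $j$. Put $D_j=\xi_jI+\sigma(\e_j\times\eta)$, and assume that both $\mu$ and
$\mu'=(\mu_j+D_j)_j$ are weights. Then one simple solve and a bounded number of
products transform any $z$ into $z'$ with
\[
\Phi(\mu',z')\le\Phi(\mu,z).
\]
If no $D_j$ vanishes, the solution $s$ of that solve satisfies
$\|s-ux\|_S^2\le C\,\Phi(\mu,z)$. Here $u^*$ spans the range of
$Z=\sigma(\xi)+i\sigma(\eta)$, and $u$ and $C$ depend only on $\mu,\xi,\eta$.
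\end{lemma}

\begin{proof}
We have $Z\ne0$ and $Z^2=0$, so $Z=u^*v$ with nonzero rows $u,v$. Put
$c_j=v\sigma_j$. The Hermitian part of $u^*c_j=Z\sigma_j$ is $D_j$. We first find
numbers $w_j\ne0$ with $\gamma_j:=\Re w_j\ge0$, and rows $a_j$, such that
\begin{equation}\label{Waves}
c_j=w_ju+2\sqrt{\gamma_j}\,a_j,\qquad a_j^*a_j\preceq\mu_j,\qquad
\gamma_j>0\ \text{ unless }D_j=0 .
\end{equation}
If $c_j=w_ju$ for some $w_j$, then $w_j\neq0$ and $D_j=\gamma_ju^*u$ has trace
$2\xi_j\ge0$, and we take $a_j=0$.

Otherwise $U=u\phi$ and $V=(c_j-i\zeta u)\phi$ are coordinates of $\phi\in\C^2$ for
every real $\zeta$, and $\phi^*D_j\phi=\Re(\bar UV)$. The coefficient $p$ of $|V|^2$ in
$\phi^*\mu_j\phi$ is positive. Indeed, if $p=0$, then $\phi^*\mu_j\phi$ is a multiple of
$|U|^2$ and $\mu_j'$ is indefinite. So $\zeta$ can be chosen to make the mixed
coefficient real:
\[
\phi^*\mu_j\phi=p|V|^2+p'|U|^2+2\rho\,\Re(\bar UV),\qquad \rho\in\R .
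\]
Since $\mu_j$ and $\mu_j'$ are semidefinite,
$\sqrt{pp'}\ge\max\{|\rho|,|\rho+\frac12|\}=|\rho+\frac14|+\frac14$. Take
$\gamma_j=\sqrt{p'/p}>0$ and $w_j=\gamma_j+i\zeta$, and define $a_j$ by the first
equation in \eqref{Waves}. Then $|a_j\phi|^2=|V-\gamma_jU|^2/(4\gamma_j)$, and
\[
\phi^*\mu_j\phi-|a_j\phi|^2
=\big(\sqrt{pp'}-\tfrac14\big)\big(\gamma_j^{-1}|V|^2+\gamma_j|U|^2\big)
+2\big(\rho+\tfrac14\big)\Re(\bar UV)\ge0 .
\]
This proves \eqref{Waves}.

As $\eta\ne0$, at most one $D_j$ vanishes. Hence $\sum_jw_j\|y\|_j^2=0$ forces
$\|y\|_j=0$ for all $j$, and $\sum_jw_jA_j$ is nonsingular. We solve
\[
\Big(\sum_jw_jA_j\Big)s=vb-2\sum_j\sqrt{\gamma_j}\,A_j(a_jz_j).
\]
Let $\delta=s-ux$ and $\eps_j=z_j-x$. From $vb=\sum_jA_j(c_jx)$ we get
$\sum_jA_j(w_j\delta+2\sqrt{\gamma_j}\,a_j\eps_j)=0$. The real part of the inner
product with $\delta$ gives
\begin{equation}\label{Balance}
\sum_j\|\sqrt{\gamma_j}\,\delta+a_j\eps_j\|_j^2=\sum_j\|a_j\eps_j\|_j^2\le\Phi(\mu,z).
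\end{equation}
By the triangle inequality $\sum_j\gamma_j\|\delta\|_j^2\le4\Phi(\mu,z)$, which proves
the assertion on $s$. Now put
\[
R_j=(\mu_j-a_j^*a_j)^{1/2},\qquad
F_j=\begin{pmatrix}\sqrt{\gamma_j}\,u+a_j\\ R_j\end{pmatrix},\qquad
f_j=\begin{pmatrix}\sqrt{\gamma_j}\,s+a_jz_j\\ R_jz_j\end{pmatrix},\qquad
z_j'=F_j^\dagger f_j .
\]
By \eqref{Waves}, $F_j^*F_j=\mu_j+D_j$. By \eqref{Balance},
$\sum_j\|f_j-F_jx\|_j^2=\Phi(\mu,z)$. Finally,
$F_j(z_j'-x)=F_jF_j^\dagger(f_j-F_jx)$, and $F_jF_j^\dagger$ is an orthogonal projector
that commutes with $A_j$. Hence $\Phi(\mu',z')\le\Phi(\mu,z)$.
\end{proof}

We call this operation the \emph{step} $(\xi,\eta)$. The next proof chooses at random
between two sequences of steps, which are controlled by complementary parts of $\Phi$.
A related hedge between two continuations appears in \cite{GSW}.

\begin{theorem}\label{ThmOne}
There is an absolute constant $C$ with the following property. For every $n\ge4$ there
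is a randomized method that uses at most $n$ simple solves and $O(n)$ products and, for
every system $\sum_{j=1}^3(\sigma_j\otimes A_j)x=b$ with $A_j$ as in \eqref{Main},
returns $\tilde x$ with
\[
\E\,\res(\tilde x)\le C\,(0.17)^n .
\]
\end{theorem}

\begin{proof}
Put
\[
t=\frac1{12},\qquad \tau=\sqrt{2+2t^2},\qquad \Lambda=\frac{\tau+1}{\tau-1},\qquad
\theta=\frac{4t}{\tau+1},\qquad \kappa=\frac{2+t}{\tau+1}.
\]
For $l\in\{1,2,3\}$ let
\[
\xi^l=\frac{(\one-\e_l)+2t\,\e_l}{\tau-1},\qquad
\eta^l=\frac{\sqrt2\,\big(\e_l-t(\one-\e_l)\big)}{\tau-1}.
\]
These two vectors are orthogonal and have equal length. For a unit vector $a$, the
matrix $\Pi(a)=\frac12(I+\sigma(a))$ is an orthogonal projector of rank one, and
$\tr\Pi(a)\Pi(a')=\frac12(1+a\cdot a')$. Let $n_j^l$ be the unit vector along
$\e_j\times\eta^l$, and $\Pi_j^{l\pm}=\Pi(\pm n_j^l)$. The length of
$(\tau-1)\,\e_j\times\eta^l$ is $\tau$ for $j\ne l$ and $2t$ for $j=l$. So the step
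$(\xi^l,\pm\eta^l)$ has
\begin{equation}\label{Dj}
D_j=\Lambda\Pi_j^{l\pm}-\Pi_j^{l\mp}\quad(j\ne l),\qquad
D_l=\Lambda\theta\,\Pi_l^{l\pm}.
\end{equation}
Define six \emph{standard weights} $\mu^{l\pm}$ by $\mu_j^{l\pm}=\Pi_j^{l\pm}$ for
$j\ne l$ and $\mu_l^{l\pm}=\theta\Pi_l^{l\pm}$. We describe two moves from $\mu^{3+}$
to another standard weight. The moves from the other five are obtained by permuting the
coordinates cyclically and by reversing the signs of all vectors $\eta$ and of all
arguments of $\Pi$. Split
\[
\Phi(\mu^{3+},z)=\Phi_A+\Phi_B,
\]
where $\Phi_A$ contains the terms $j=1,2$ and $\Phi_B$ is the term $j=3$.

\emph{Move A (one solve).} Apply the step $(\xi^3,-\eta^3)$ to the weight
$(\Pi_1^{3+},\Pi_2^{3+},0)$. By \eqref{Dj} the new weight is $\Lambda\mu^{3-}$, so
$\Phi(\mu^{3-},z')\le\Phi_A/\Lambda$.

\emph{Move B (three solves).} Start from the weight $(0,0,\Pi_3^{3+})$, for which
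$\Phi=\Phi_B/\theta$. Note that $n_3^3=(1,-1,0)/\sqrt2$. The first step is
$(\e_1,\e_2)/\sqrt2$. It has $D_1=\sqrt2\,\Pi(\e_3)$, $D_2=0$ and
$D_3=-\sigma_1/\sqrt2$, and leads to the weight
\[
\hat\mu=\Big(\sqrt2\,\Pi(\e_3),\ 0,\ \Pi\big(-(1,1,0)/\sqrt2\big)\Big).
\]
The second step is $\kappa(\xi^2,-\eta^2)$. It produces
$\kappa\Lambda\theta\Pi_2^{2-}$ for $j=2$, and
\begin{equation}\label{Mid}
\hat\mu_j-\kappa\Pi_j^{2+}+\kappa\Lambda\Pi_j^{2-}\qquad(j=1,3).
\end{equation}
We must check that \eqref{Mid} is semidefinite. Write $\hat\mu_j=\alpha\Pi(a)$ and
$\chi=a\cdot n_j^2$. In an orthonormal eigenbasis of $\Pi_j^{2+}$, the singular matrix
$\hat\mu_j$ has the diagonal entries $\alpha(1\pm\chi)/2$. So \eqref{Mid} has positive
trace, and its determinant is
\[
\kappa\Lambda\Big(\alpha\,\frac{1+\tau\chi}{\tau+1}-\kappa\Big).
\]
We have $n_1^2=\sqrt2\,(0,t,1)/\tau$ and $n_3^2=-\sqrt2\,(1,t,0)/\tau$. Hence
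$\alpha(1+\tau\chi)$ equals $2+\sqrt2$ for $j=1$ and $2+t$ for $j=3$, and both
determinants are nonnegative.

The third step is $\kappa\Lambda(\xi^2,\eta^2)$. It produces
$\hat\mu_j+\kappa(\Lambda^2-1)\Pi_j^{2+}$ for $j=1,3$, and
$\kappa\Lambda\theta\Pi_2^{2-}+\kappa\Lambda^2\theta\Pi_2^{2+}$ for $j=2$. This weight
dominates $\kappa(\Lambda^2-1)\mu^{2+}$. Therefore
\[
\Phi(\mu^{2+},z')\le\frac{\Phi_B}{\Gamma},\qquad
\Gamma=\theta\kappa(\Lambda^2-1)=\frac{16t(2+t)\tau}{(\tau^2-1)^2}.
\]

Let $\lambda$ be the positive root of $\Lambda\lambda+\Gamma\lambda^3=1$. From
$\tau^2=145/72$ we find $\Lambda>5.7719$ and $\Gamma=14400\tau/5329>3.83$. Since
$5.7719\cdot0.17+3.83\cdot0.17^3>1$, we have $\lambda<0.17$.

The method starts with $z=0$ and $\mu^{3+}$, so that
$\Phi\le\|x\|_S^2\le3\|b\|_{S^{-1}}^2$. It repeatedly and independently makes Move A
with probability $\Lambda\lambda$ and Move B with probability $\Gamma\lambda^3$. Let
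$T$ be the number of solves made so far, and evaluate $\Phi$ at the current standard
weight. As
\[
\Lambda\lambda\cdot\lambda^{-1}\frac{\Phi_A}{\Lambda}
+\Gamma\lambda^3\cdot\lambda^{-3}\frac{\Phi_B}{\Gamma}=\Phi,
\]
the values of $\lambda^{-T}\Phi$ after successive moves form a supermartingale. Stop
as soon as $T\ge n-4$. Then $T\le n-2$, and optional stopping at this bounded time
gives $\E\Phi\le3\lambda^{n-4}\|b\|_{S^{-1}}^2$.

Finish with two Moves A. No $D_j$ vanishes in these steps, and only finitely many
weights occur. So Lemma~\ref{LemStep} provides approximations of $ux$ and $u'x$ whose
squared $S$-norm errors are at most an absolute constant times $\Phi$. The matrices of
the two steps are $Z$ and $Z^*$. Their ranges are orthogonal because $Z^2=0$, so $u$
and $u'$ are linearly independent. Inverting the $2\times2$ matrix with these rows
gives $\tilde x$ with $\|\tilde x-x\|_S^2\le C'\Phi$ for an absolute constant $C'$.
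Lemma~\ref{LemBasic}(c) now yields the theorem.
\end{proof}

\section{The lower bound for deterministic methods}\label{Sec4}

A method is \emph{deterministic} if each operation, and the output, is a function of
$b$ and of the earlier answers. These functions are arbitrary. The definition thus
includes variable shifts, flexible Krylov acceleration and the estimation of parameters
during the run.

We assemble the hard matrices from elements of order $2d$. Let $\W$ be a subspace of
$\R^k$, and let $q,q'\in\R^k$ have positive entries. A \emph{$\W$-link from $q$ to
$q'$} is a family of symmetric positive definite matrices
$E_1,\dots,E_k\in\R^{2d\times2d}$, with lower left $d\times d$ blocks $C_j$, such that
\begin{equation}\label{Link}
\sum_jE_j\begin{pmatrix}I\\I\end{pmatrix}G_j=\begin{pmatrix}-G(q)\\G(q')\end{pmatrix},
\qquad \sum_jw_jC_j=0\quad\text{for all }w\in\W .
\end{equation}
The second condition will keep a solve from seeing past the link. The first will
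control the residual.

\begin{lemma}\label{LemLink}
Let $q\in\R^k$ have positive entries, and let $\eps>0$.

\noindent{\rm(a)} There is a $\{0\}$-link from $q$ to $(1+\eps)q$.

\noindent{\rm(b)} If $\dim\W\le r<k$, there is a $\W$-link from $q$ to some $q'$ with
$|q'|\le(1+\eps)|q|/\ld$.
\end{lemma}

\begin{proof}
Given $s_j>0$, $\kappa_j\in\R$ and $F_j\in\R^{d\times d}$, put $H_j=s_jI+2F_j$ and
define the symmetric matrix $E_j$ by
\[
4\begin{pmatrix}u\\v\end{pmatrix}^{\!T}E_j\begin{pmatrix}u\\v\end{pmatrix}
=s_j|u+v|^2+2(v-u)^TH_j(u+v)+\kappa_j|v-u|^2 .
\]
It is positive definite if $\|H_j\|_2^2<s_j\kappa_j$. Expanding the right side shows
that
\[
4C_j=(s_j-\kappa_j)I+2(F_j-F_j^T),\qquad
E_j\begin{pmatrix}I\\I\end{pmatrix}=\begin{pmatrix}-F_j\\s_jI+F_j\end{pmatrix}.
\]
So the first condition in \eqref{Link} holds with $q'=q+s$ whenever
$\sum_jF_jG_j=G(q)$. For (a), take $s=\eps q$, $F_j=q_jI$ and $\kappa_j$ large.

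For (b), we may enlarge $\W$ to dimension $r$. Let $P$ be the orthogonal projector onto
$\W$ and $Q=I-P$, so that $\tr Q=h-1$. For a vector $y\in\R^k$ with positive entries,
put
\[
F_j=\frac{G(q+Py)\,G(Q\e_j)}{h-1}-(Py)_jI,\qquad g=\frac{Qq}{h-1}-Py,\qquad
\kappa_j=s_j+4(g_j+y_j).
\]
Since $\sum_jG(Q\e_j)G_j=\sum_{j,l}Q_{lj}G_lG_j=(h-1)I$, we have $\sum_jF_jG_j=G(q)$.
If $w\in\W$, then $Qw=0$ and $\sum_jw_jF_j$ is symmetric. Moreover
$g+y=Qq/(h-1)+Qy$ is orthogonal to $w$. Hence $\sum_jw_jC_j=0$.

By \eqref{Cliff}, $F_j+F_j^T=2g_jI$ and $F_j^TF_j=\varphi_j(y)I$, where
\[
\varphi_j(y)=\frac{|q+Py|^2Q_{jj}}{(h-1)^2}-\frac{2(Qq)_j(Py)_j}{h-1}+(Py)_j^2 .
\]
Summing over $j$ gives
\begin{equation}\label{SumPhi}
\sum_j\varphi_j(y)=\frac{|q+Py|^2}{h-1}+|Py|^2\le\frac{(|q|+|y|)^2}{h-1}+|y|^2 .
\end{equation}
Also $\|H_j\|_2^2=s_j^2+4s_jg_j+4\varphi_j(y)$, so $E_j$ is positive definite if
$s_jy_j>\varphi_j(y)$. Thus there is a $\W$-link from $q$ to every point of
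\[
\mathcal C=\{q+s:\ \text{there is a positive }y\text{ with }
s_j>\varphi_j(y)/y_j\text{ for all }j\}.
\]
The matrix $F_j$ is affine in $y$, so $\varphi_j(y)/y_j=\|F_j\|_2^2/y_j$ is a convex
function of $y$, and $\mathcal C$ is a nonempty convex set. Let $a$ be the point of
least norm in its closure. Then $a_j\ge q_j>0$, and $|a|^2\le a\cdot q'$ for every $q'$
in the closure. We apply this with $y=ta$, $t=|q|/(\sqrt h\,|a|)$ and
$q_j'=q_j+\varphi_j(y)/y_j$. By \eqref{SumPhi},
\[
|a|^2\le a\cdot q+\frac1t\sum_j\varphi_j(y)
\le|a||q|\Big(1+\frac{(\sqrt h+1)^2}{\sqrt h\,(h-1)}+\frac1{\sqrt h}\Big)
=|a||q|\,\frac{\sqrt h+1}{\sqrt h-1}.
\]
So $|a|\le|q|/\ld$, and any $q'\in\mathcal C$ close enough to $a$ will do.
\end{proof}

\begin{theorem}\label{ThmLow}
Let $1\le r<k$ and $m\ge(d+1)(L+3)$. Suppose that, on every system \eqref{Main} with
matrices $A_j$ of order $m$, a deterministic method makes at most $n$ solves, all of
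rank $r$, and submits at most $L$ vectors in its solves and products together. Then for
every $b\ne0$ there are symmetric positive definite $A_1,\dots,A_k$ for which its
output satisfies
\[
\res(\tilde x)\ge\frac1{2d}\,\ld^{\,n}.
\]
\end{theorem}

\begin{proof}
We identify $\R^{dm}$ with $\R^{m\times d}$, so that
$\A\vect X=\vect\sum_jA_jXG_j$. By the polar decomposition, $b=\vect(U_0B_0)$, where
$U_0\in\R^{m\times d}$ has orthonormal columns and $B_0$ is symmetric positive
semidefinite. Put $q^0=\one$, and choose $\eps>0$ with $(1+\eps)^{L+1}\le2$. We regard
the output as a last operation, which submits the $d$ columns of $\tilde x$.

\emph{Construction.} At operation $l=1,2,\dots$, choose $U_l\in\R^{m\times d}$ with
orthonormal columns that are orthogonal to $U_0,\dots,U_{l-1}$ and to all vectors
submitted in operations $1,\dots,l$. There are at most $L+1$ operations and $L+d$
submitted vectors, so the bound on $m$ leaves room for this. For a solve, let
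\[
\W_l=\{(\psi(T_1),\dots,\psi(T_k)):\ \psi\text{ a linear functional on }
\R^{p\times p}\}.
\]
This space has dimension at most $r$, and we take a $\W_l$-link $(E_j^l)_j$ from
$q^{l-1}$ to $q^l$ as in Lemma~\ref{LemLink}(b). For a product or the output we use
Lemma~\ref{LemLink}(a) instead. Operation $l$ is answered with the positive definite
matrices
\[
A_j^l=U_0U_0^T+\sum_{s=1}^l(U_{s-1}\ \ U_s)\,E_j^s\,(U_{s-1}\ \ U_s)^T
+\Big(I-\sum_{s=0}^lU_sU_s^T\Big).
\]

\emph{Consistency.} We show that the answer to operation $l$ stays the same if $A_j^l$
is replaced by $A_j^{l'}$ with $l'>l$. Let $\V_l$ be spanned by the columns of
$U_0,\dots,U_{l-1}$ and the vectors submitted in operation $l$. Every $U_s$ with
$s\ge l$ is orthogonal to $\V_l$. So for $f\in\V_l$,
\[
A_j^{l'}f=A_j^lf\in\V_l+U_lC_j^lU_{l-1}^Tf ,
\]
where $C_j^l$ is the lower left block of $E_j^l$. This settles products. In a solve,
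every $m\times m$ block of the inner matrix has the form $\alpha I+\sum_jw_jA_j$ with
$w\in\W_l$. Such a block is symmetric and, by \eqref{Link}, maps $\V_l$ into itself.
Hence $\R^p\otimes\V_l$ is invariant under the inner matrix and its transpose. The
Moore--Penrose inverse on this subspace depends only on the restriction of the inner
matrix, which is the same for $l$ and $l'$.

Thus at every stage the answers are those of an admissible system, and the method
respects its limits $n$ and $L$. If the output is operation $e$, then $\tilde x$ is the
output of the method for the matrices $A_j=A_j^e$.

\emph{The residual.} Let $Y=U_0+\dots+U_e$ and $y=\vect Y$. By \eqref{Link},
\[
\sum_jA_jYG_j=U_0G(\one)+\sum_{s=1}^e\big(U_sG(q^s)-U_{s-1}G(q^{s-1})\big)=U_eG(q^e).
\]
The columns of $\tilde x$ are orthogonal to $U_e$, and $\A$ is symmetric. Therefore
\[
\langle y,b-\A\tilde x\rangle=\langle y,b\rangle=\tr B_0\ge\|B_0\|_F=|b| .
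\]
Lemma~\ref{LemLink} gives $|q^e|\le2\sqrt k\,\ld^{-n}$, and then \eqref{Energy} gives
\[
\|y\|_S^2=\langle G(\one)y,\A y\rangle=\tr\big(G(\one)G(q^e)\big)
=d\,(\one\cdot q^e)\le2dk\,\ld^{-n}.
\]
Since $S\succeq kU_0U_0^T$, every $X$ satisfies
$\langle b,\vect X\rangle\le|b|\,\|U_0^TX\|_F\le k^{-1/2}|b|\,\|\vect X\|_S$. That is,
$\|b\|_{S^{-1}}^2\le|b|^2/k$. Altogether,
\[
\|b-\A\tilde x\|_{S^{-1}}^2\ge\frac{\langle y,b-\A\tilde x\rangle^2}{\|y\|_S^2}
\ge\frac{|b|^2\ld^{\,n}}{2dk}\ge\frac{\ld^{\,n}}{2d}\,\|b\|_{S^{-1}}^2 .\qedhere
\]
\end{proof}

\begin{remark}
The number $L$ affects only the order of the hard matrices. Some restriction of this
kind is necessary, because $m$ products reveal the $A_j$. The methods of
Sections~\ref{Sec2} and~\ref{Sec3} submit $O(n)$ vectors, whatever $m$ is. So
Theorem~\ref{ThmLow} applies to each fixed realization of their random choices. This
does not contradict Theorems~\ref{ThmUp} and~\ref{ThmOne}, since the hard matrices
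depend on the realization.
\end{remark}

\section{Comparison of the convergence factors}\label{Sec5}

Theorem~\ref{ThmUp} with $\beta=0$ and Theorem~\ref{ThmLow} show that $\ld$ is exactly
the optimal worst-case factor of deterministic methods whose number of submitted
vectors is bounded independently of $m$. It depends only on $k-r$.
Table~\ref{Tbl1} lists some values of \eqref{Factors}. They are evaluations of the
proved formulas; no numerical experiments are reported.

\begin{table}[!h]
\centering
\caption{Factors per solve for the squared residual.\label{Tbl1}}
\medskip
\begin{tabular}{|c|c|c|c|l|}\hline
$k$&$r$&$\ld$&$\lr$&Example\\ \hline
2&1&0.1716&0.1716&\eqref{Control} with $N=M$, real solves\\
3&1&0.2679&0.2679&\eqref{Control}, real solves\\
3&2&0.1716&0.1547&\eqref{Control}, complex solves\\
9&6&0.3333&0.2727&\\
9&8&0.1716&0.1111&\\
100&99&0.1716&0.0435&\\ \hline
\end{tabular}
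\end{table}

For \eqref{Control}, every such deterministic method with $n$ complex solves has
$\res\ge\frac18(3-2\sqrt2)^n$ for some positive definite $M$, $K$ and $N$. This holds
however many right-hand sides a solve has, and also when the second block of $b$ is
zero, as it is in the control problem. Theorem~\ref{ThmOne} beats this bound by a factor
that grows exponentially in $n$, with inner solves of the same kind as in PRESB. The
margin between $0.17$ and $0.1715\ldots$ is small, and we do not claim a saving in
computing time at usual tolerances.

In the class \eqref{Main} the gap is unbounded. Take $r=k-\lceil\sqrt k\,\rceil$. As
$k\to\infty$, we have $\lr\to\frac13$, whereas $1-\ld\sim2k^{-1/4}$. So at high
accuracy RALS needs a bounded number of solves per digit, while a deterministic method
needs a number of order $k^{1/4}$ in the worst case.

\section{Conclusion}\label{Sec6}

For block systems with $k$ anticommuting semidefinite terms and exact inner solves of
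rank $r<k$, we have found the optimal deterministic worst-case convergence factor, and
a single splitting attains it. For $2\le r<k$, random alternation among lumped
splittings has a strictly smaller mean square factor. In particular, the factor of
PRESB for the three-term control system is optimal among deterministic methods with
complex solves, but not among randomized ones.

We have proved no lower bound for randomized methods. It is open whether $\lr$ is
optimal, and whether randomization can help when $r=1$, which includes the setting of
ASSS. Moreover, the hard matrices of Theorem~\ref{ThmLow} are general positive definite
matrices. We do not know whether finite element matrices can be equally hard.

\end{document}
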